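# Markov Policies for All Probabilistic Constraints at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy gradient methods for probabilistic safety search over memoryless policies, although the safety of an episode depends on its whole past. We bound the cost of this restriction. Given any history-dependent policy in a finite Markov decision process, we show that some mixture of Markov policies has exactly the same state-action marginals and, simultaneously for every unsafe set, a violation probability at most $\kappa$ times larger. Here probabilities below a chosen floor $\delta$ are rounded up to $\delta$, and $\kappa=(T/\delta)^{\varepsilon}\,\mathrm{polylog}(T|\mathcal S|/\delta)$ for any fixed $\varepsilon>0$, where $T$ is the horizon and $\mathcal S$ the state space. The classical bound is $T$. The new factor does not depend on the number of constraints, whereas exact methods enlarge the state space exponentially in that number. Examples show that the mixture, the floor and the dependence on $\log|\mathcal S|$ are all needed.

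**Index Terms**—reinforcement learning, probabilistic constraint, safe policy, Markov policy

## I. Introduction

Safety requirements in reinforcement learning are most often written as bounds on expected cumulative costs [1]. For such requirements, nothing is lost by using Markov policies. Derman and Strauch [2] showed that any policy can be replaced by a randomized Markov policy with the same state-action marginals, and hence with the same value under every cumulative criterion.

A probabilistic constraint instead bounds the chance that an episode ever becomes unsafe. Chen, Subramanian and Paternain derived the policy gradient of this constraint [3] and built a primal-dual method on it [4]. Both works optimize over memoryless policies. However, the marginals do not determine the probability of a violation, and optimal policies do use the past. One bit of memory suffices for one constraint [5]. With $m$ constraints, say one per obstacle, the exact approach multiplies the state space by $2^m$ [6]. For the related problem of reaching $m$ targets, exponentially many memory states are necessary [7].

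It is therefore natural to ask how much safety a memoryless policy must give up. Combining [2] with the union bound inflates every violation probability by at most the horizon $T$. The same factor appears in the cumulative surrogates of [4], [8]. The better guarantees that we know of require either structure or memory. Markov policies are lossless in chance-constrained covariance steering [9]. Memoryless rules are competitive for covering problems whose requests are independent and uncontrolled [10], [11]. For maximizing a submodular reward, a few remembered states give a good approximation [12].

We prove an approximate Derman–Strauch theorem for probabilistic constraints, with no assumption on the dynamics. One mixture of Markov policies serves all rewards and all unsafe sets together. Its loss is $T^{o(1)}$ whenever $1/\delta$ is polynomial in $T$ and $\log|\mathcal S|=T^{o(1)}$. Section II formulates the problem, Section III states and proves the theorem, and Section IV gives examples that delimit it.

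## II. Problem Formulation

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, initial distribution $\mu$ and steps $t=0,\dots,T-1$. Transitions and rewards may depend on $t$. A general policy draws $A_t$ given the history $(S_0,A_0,\dots,S_t)$, and its value is
$$V(\pi)=\mathbb E^\pi\Big[\sum_{t=0}^{T-1}r_t(S_t,A_t)\Big].$$
A *Markov* policy uses only $(t,S_t)$. A *Markov mixture* draws one deterministic Markov policy before the episode, independently of $S_0$, and follows it. The *marginals* of a policy are the laws of $(S_t,A_t)$ for all $t$.

**Definition 1.** An *unsafe set* is any $U\subseteq\{0,\dots,T-1\}\times\mathcal S\times\mathcal A$. Its violation probability under $\pi$ is
$$F_\pi(U)=\mathbb P^\pi\big((t,S_t,A_t)\in U\text{ for some }t\big).$$

The $(1-\delta)$-safety of [3] is the condition $F_\pi(U)\le\delta$, where $U$ consists of the triples with an unsafe state. With several requirements, the problem is
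$$P^\star=\max_\pi V(\pi)\quad\text{s.t.}\quad F_\pi(U_i)\le\delta_i,\quad i=1,\dots,m,\tag{1}$$
where $\pi$ ranges over all policies. The next section compares its solutions with Markov mixtures.

## III. The Safety of Markov Policies

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. For every MDP, every policy $\sigma$ and every $\delta\in(0,1]$, there is a Markov mixture $\nu$ with the same marginals as $\sigma$ such that*
$$F_\nu(U)\le\kappa\max\{F_\sigma(U),\delta\}\quad\text{for every unsafe set }U,\tag{2}$$
*where*
$$\kappa=\Big(\frac T\delta\Big)^{\varepsilon}\Big(\log_2\frac{4T|\mathcal S|}{\delta}\Big)^{C_\varepsilon}.$$

*Proof.* We use three lemmas. Lemma 1 covers most violations of $\sigma$ by a few labels that rarely change. Lemma 2 is a dynamic programming inequality. Lemma 3, the main step, turns a policy that rarely changes labels into a Markov policy that uses few distinct labels. A separation argument then gives the theorem.

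Let $\lambda_U\ge0$ be weights on the unsafe sets. For a collection $Z$ of unsafe sets, write $\lambda(Z)=\sum_{U\in Z}\lambda_U$. Let $Z_t=\{U:(t,S_t,A_t)\in U\}$. For an integer $d\ge1$, put
$$Q=\lceil (T/\delta)^{1/d}\rceil,\qquad\theta_c=Q^{-c}/\delta,\quad c=0,\dots,d.$$
The first lemma replaces the true past by a sampled one. This idea appears in the mock runs of [11] and in the analysis of the recursive rounding of [12].

**Lemma 1.** *Suppose that $\sum_U\lambda_U\le1/\delta$ and $\sum_U\lambda_UF_\sigma(U)\le1$, and let $p_1,\dots,p_d>0$. There are families $\mathcal L_1,\dots,\mathcal L_d$ of labels with the following properties.*

1. *Each label $\ell\in\mathcal L_c$ is a collection of unsafe sets with $\lambda(\ell)\le\theta_{c-1}$, and $|\mathcal L_c|\le(1+T|\mathcal S|)^{d+1}$.*
2. *Some policy chooses, along with each $A_t$, labels $\ell_{c,t}\in\mathcal L_c$, starting from $\ell_{c,0}=\emptyset$, such that*
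$$\mathbb E\Big[\sum_t\Big(r_t(S_t,A_t)-\lambda\big(Z_t\setminus\textstyle\bigcup_c\ell_{c,t}\big)\Big)-2\sum_cp_cM_c\Big]\ge V(\sigma)-2-2\sum_c\frac{p_c}{\theta_c},\tag{3}$$
*where $M_c$ counts the times at which $\ell_{c,t}$ changes.*

*Proof.* For a history $\xi=(s_0,a_0,\dots,s_t)$, let $Z(\xi)$ be the collection of unsafe sets entered before time $t$, and write $\lambda(\xi)=\lambda(Z(\xi))$. Histories with $t=0$ have *rank* $0$. Any other history has as its rank the least $c\in\{1,\dots,d\}$ such that its last step increased $\lfloor\lambda(\cdot)/\theta_c\rfloor$. If there is no such $c$, its rank is $d+1$. Since $Q$ is an integer, at most $\lambda(\xi)/\theta_c$ prefixes of $\xi$ have rank in $\{1,\dots,c\}$.

Let $\xi^{[c]}$ be the longest prefix of $\xi$, possibly $\xi$ itself, of rank at most $c$. Then $\lambda(\xi)-\lambda(\xi^{[c]})\le\theta_c$ for $0\le c\le d$. Define
$$\ell_c(\xi)=Z(\xi^{[c]})\setminus Z(\xi^{[c-1]}).$$
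This label has weight at most $\theta_{c-1}$. Together, the $d$ labels cover $Z(\xi)$ up to weight $\theta_d\le1/T$.

Partition the histories of positive probability under $\sigma$ into classes. Two histories of the same rank $c\in\{1,\dots,d\}$ are in the same class if they have the same length, the same last state and the same prefix $\xi^{[c-1]}$. All other classes are singletons. Independently for each class, draw a representative from the law of the history under $\sigma$, conditioned on that class.

The policy keeps a virtual history $\Xi_t$, with $\Xi_0=S_0$. It draws $A_t$ from $\sigma(\cdot\mid\Xi_t)$ and uses the labels $\ell_c(\Xi_t)$. It then sets $\Xi_{t+1}$ to the representative of the class of $(\Xi_t,A_t,S_{t+1})$.

If $\Xi_{t+1}$ has rank greater than $c$, then $\Xi_{t+1}^{[c]}=\Xi_t^{[c]}$. Thus the $c$-th label changes only at histories of rank at most $c$. Moreover, once the representatives are fixed, each possible value of $\Xi_t^{[c]}$ is either a possible value of the $[c-1]$-prefix, or is determined by such a value, a time and a state. Hence there are at most $|\mathcal S|(1+T|\mathcal S|)^c$ possible values over all times. They determine the $c$-th label, which proves the first property.

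Representatives of different lengths are independent. By induction on $t$, after averaging over the representatives, $(\Xi_t,A_t)$ has the same law as the history and action under $\sigma$. The expected total reward is therefore $V(\sigma)$, and $\mathbb EM_c\le1/\theta_c$. The expected uncovered weight is at most
$$\sum_t\mathbb E\,\lambda\big(Z_t\setminus Z(\Xi_t)\big)+T\theta_d\le2.$$
So (3) holds on average, and hence for some choice of representatives. ∎

The other two lemmas concern an abstract model. A *labeled process* with $d$ families has finitely many nodes arranged in levels. Nodes of the last level are terminal, and every other node has a finite nonempty set of actions. An action $a$ at $x$ yields a reward $\rho(x,a)$, leads to a random node $X'$ of the next level, and carries one label from each family. The *depth* is the number of levels minus one. The process has *size at most $N$* if it has at most $N$ nodes and at most $N$ labels per family.

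A *$k$-cache* is a tuple $J=(J_1,\dots,J_d)$, where $J_c$ is a set of at most $k$ labels of family $c$. It *covers* an action if it contains all the labels of that action. Given prices $p=(p_1,\dots,p_d)$, replacing $J$ by $J'$ costs $p(J,J')=\sum_cp_c\mathbb 1(J_c\ne J'_c)$.

For a function $v(x,J)\in\mathbb R\cup\{-\infty\}$ of nodes and $k$-caches, put
$$\hat v(x,J)=\max_{J'}\{v(x,J')-p(J,J')\},$$
$$\mathcal Tv(x,J)=\max_{a\text{ covered by }J}\{\rho(x,a)+\mathbb E\,\hat v(X',J)\}.$$
An empty maximum is $-\infty$. We call $v$ a *$(p,k)$-certificate* if $v\le\mathcal Tv$ at nonterminal nodes and its *potential* $f(x)=\max_Jv(x,J)$ is finite everywhere. A certificate remains one if prices are lowered. It also remains one if $k$ is increased and the new caches get the value $-\infty$.

A *run* of a deterministic Markov policy starts at a node $x$ and follows the policy until a stopping time. Let $R$ be its total reward and $Y$ its last node. Let $n_c^k$ be the least number of intervals into which its steps can be cut so that each interval uses at most $k$ distinct labels of family $c$. This number is attained by cutting greedily, is subadditive under concatenation, and is nonincreasing in $k$. Put $\Gamma_{p,k}=\sum_cp_cn_c^k$.

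**Lemma 2.** *Define $w=0$ at terminal nodes and $w=\min\{2,\mathcal Tw\}$ elsewhere. Then $w$ is a $(p,k)$-certificate, which we call the capped certificate. If $W$ is its potential, every run from $x$ that acts only at nodes with $W<2$ satisfies*
$$W(x)\ge\mathbb E[R+W(Y)-k\Gamma_{p,k}].$$

*Proof.* The first claim is immediate, as is the second for an empty run. Otherwise, let $J^t_c$ be the set of labels of family $c$ used in the current greedy interval, up to and including step $t$. At the stopping time, take a cache that attains $W(Y)$. Component $c$ of this cache changes at most $kn_c^k$ times. The cap is inactive wherever the run acts, so at each step
$$w(X_t,J^t)\ge\rho(X_t,A_t)+\mathbb E\big[w(X_{t+1},J^{t+1})-p(J^t,J^{t+1})\,\big|\,\text{past}\big].$$
Summing over the run proves the claim. ∎

**Lemma 3.** *For every $d\ge0$ and $\varepsilon>0$ there is an integer $C\ge1$ with the following property. Consider a labeled process with $d$ families, size at most $N$ and depth at most $h$, where $N\ge2$ and $h\ge1$. Let $f$ be the potential of a $(p,k)$-certificate with positive prices, and put*
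$$\Lambda=2k\lceil\log_2N\rceil,\qquad K=\Lambda^C,\qquad D=h^\varepsilon\Lambda^C.$$
*Then there is a deterministic Markov policy such that every run of it, from every node $x$, satisfies*
$$\mathbb E[R+f(Y)-\Gamma_{p/D,K}]\ge f(x)-\|p\|_\infty.\tag{4}$$

*Proof.* Since $\hat v\le f$, every nonterminal node has an action with $\rho(x,a)+\mathbb Ef(X')\ge f(x)$. Playing such actions gives $\mathbb E[R+f(Y)]\ge f(x)$ for all runs. This proves the case $d=0$.

Let $d\ge1$, and assume the lemma for $d-1$ families and every exponent. Fix $\varepsilon'>0$ and an integer $b\ge1$. We prove the following statement by induction on $G\ge0$.

> $(\mathrm H_G)$ If the depth is at most $\min\{h,b^G\}$, then (4) can be achieved with $K=\Lambda^{C_G}$ and $D=b\,h^{G\varepsilon'}\Lambda^{C_G}$. The integer $C_G\ge1$ depends only on $d$, $\varepsilon'$ and $G$.

The lemma follows by taking $G=\lceil2/\varepsilon\rceil$, $\varepsilon'=\varepsilon/(2G)$ and $b=\lceil h^{1/G}\rceil\le2h^{\varepsilon/2}$.

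For $G=0$, a run has at most one step, so the policy above works once $D\ge d$. Now let $G\ge1$. We will give random bonuses to the labels of the most expensive family and handle the other families by induction on $d$. Wherever the resulting policy uses many expensive labels, a profit turns out to be available. Near those nodes we recurse on a shorter horizon, and the profit pays for the recursion.

Renumber the families so that $p_1$ is the largest price. Rescale $\rho$, the certificate $v$ and $p$ by a common factor so that $p_1=20\Lambda$. Set
$$s=\frac1{200\Lambda},\qquad\eta=\frac{s}{dp_1},\qquad L=30\Lambda.$$

**Step 1: A default policy.** We perturb the certificate, in the spirit of [13]. Independently for each set $J_1$ of at most $k$ labels of family 1, draw a bonus $g(J_1)$ that equals $j\ge0$ with probability $2^{-j-1}$. Call $g$ *bounded* if all bonuses are at most $2\Lambda$. There are at most $(N+1)^k\le2^\Lambda$ such sets, so $g$ is bounded with probability at least $7/8$.

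For bounded $g$, put $v_g(x,J)=v(x,J)+g(J_1)$. This is a $(p/2,k)$-certificate, because changing $J_1$ loses at most $2\Lambda\le p_1/2$ in bonus. Its potential $B_g$ satisfies
$$f\le B_g\le f+2\Lambda.\tag{5}$$

Call $J$ *leading* at $x$ if $v_g(x,J)\ge B_g(x)-s$. Form a reduced process by keeping only the actions covered by a leading cache and then dropping family 1. For given $(J_2,\dots,J_d)$, maximize $v_g(x,J)$ over the leading caches with these components.

The resulting function is a certificate of the reduced process, with prices $(\eta p_2,\dots,\eta p_d)$ and potential $B_g$. Indeed, if $J$ is leading at $x$, the action that witnesses $v_g(x,J)\le\mathcal Tv_g(x,J)$ is kept. This inequality survives when the prices are lowered to $(0,\eta p_2,\dots,\eta p_d)$. At these prices any change of cache costs at most $s$, so the maximum in $\hat v_g(X',J)$ is attained at a leading cache.

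Apply the lemma for $d-1$ families with exponent $\varepsilon'$. It gives parameters $K_0$ and $D_0=h^{\varepsilon'}K_0$, which do not depend on $g$, and a policy. Fix one such policy $\pi_g$ for each bounded $g$. Put
$$k_1=\max\{K_0,kL\},\qquad q=\frac{\eta\,p}{20k_1D_0}.$$
Then $\sum_cq_c\le s$ and $20k_1q_1\le s$.

Let $R^g$ denote the total of the shaped rewards $\rho_g(x,a)=\rho(x,a)+\mathbb EB_g(X')-B_g(x)$, so that $\mathbb ER^g=\mathbb E[R+B_g(Y)]-B_g(x)$. Every run of $\pi_g$ satisfies
$$\mathbb E\Big[R^g-k_1\sum_{c\ge2}q_cn_c^{k_1}\Big]\ge-s.\tag{6}$$
Consequently,
$$\mathbb E[R^g-k_1\Gamma_{q,k_1}]\ge-2s\qquad\text{whenever }\mathbb En_1^{k_1}\le20.\tag{7}$$

**Step 2: Many labels imply a profit.** Cut the levels into at most $b$ consecutive *blocks*, each of depth between $1$ and $b^{G-1}$. The last level of a block is the first level of the next. Each block is itself a labeled process. In each block, let $o_g$ be the capped $(q,k_1)$-certificate for the rewards $\rho_g$, with all original actions allowed. Let $O_g$ be its potential.

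The function $v_g-B_g$ is a nonpositive certificate for the same rewards and prices, and its potential is zero. By backward induction it is at most $o_g$. Hence $0\le O_g\le2$.

Call a nonterminal node $x$ of a block *busy* if $\pi_g$, started at $x$, uses more than $kL$ distinct labels of family 1 within that block with probability at least $0.95$. We claim that for some bounded $g$,
$$O_g(x)>1/2\quad\text{at every busy node }x.\tag{8}$$

Fix $x$, and call a bounded $g$ *bad* if $x$ is busy and $O_g(x)\le1/2$. By the union bound, it suffices to show that $g$ is bad with probability at most $1/(2N)$. Suppose otherwise. By (5), there is then a set $\mathcal G$ of bad bonuses, with $\mathbb P(\mathcal G)\ge1/(40N\Lambda)$, on which $B_g(x)$ varies by at most $0.1$.

Obtain $\tilde g$ by adding an independent fair bit to each coordinate of $g$. Then draw $g'$ afresh from the conditional law of $g$ given $\tilde g$. Each coordinate of $g'$ is at least the corresponding coordinate of $g$ minus one. Given $g$, each coordinate is *raised*, meaning that $g'(J_1)=g(J_1)+1$, independently with probability $\frac12\cdot\frac13=\frac16$. Also,
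$$\mathbb P(g\in\mathcal G,\ g'\in\mathcal G)=\mathbb E\big[\mathbb P(\mathcal G\mid\tilde g)^2\big]\ge\mathbb P(\mathcal G)^2.$$
We can therefore fix $g\in\mathcal G$ with $\mathbb P(g'\in\mathcal G\mid g)\ge\mathbb P(\mathcal G)$. Below, "leading" refers to this $g$.

Follow $\pi_g$ from $x$ to the end of the block, independently of $g'$. Suppose that it uses more than $kL$ labels of family 1. Consider the nodes visited up to and including the one where the $(kL+1)$-th distinct label is used. Their leading caches have at least $L$ distinct first components. Call the trajectory *successful* if it uses this many labels and one of those components is raised.

Conditionally on $g'\in\mathcal G$, the probability of using more than $kL$ labels without being successful is at most
$$40N\Lambda\,(5/6)^{L}\le0.05.$$
Here we used $(5/6)^4<1/2$, $N\le2^{\Lambda/2}$ and $\Lambda\ge2$. Since $x$ is busy, we can fix $g'\in\mathcal G$ for which the trajectory is successful with probability at least $0.9$.

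Stop $\pi_g$ at the first node where one of the following holds:

1. Some leading cache has a raised first component.
2. $O_{g'}=2$.
3. The block ends, or the next action would use a $(kL+1)$-th distinct label of family 1.

This run has $n_1^{k_1}\le1$. The quantity $B_{g'}(Y)-B_g(Y)+O_{g'}(Y)$ is always at least $-1$. It is at least $1-s$ in the first two cases, one of which holds at the stopping node of every successful trajectory. Lemma 2 for $o_{g'}$, together with (7), gives
$$
\begin{aligned}
O_{g'}(x)&\ge\mathbb E[R^g-k_1\Gamma_{q,k_1}]+\mathbb E[B_{g'}(Y)-B_g(Y)+O_{g'}(Y)]-\big(B_{g'}(x)-B_g(x)\big)\\
&\ge-2s+0.9(1-s)-0.1-0.1>1/2.
\end{aligned}
$$
This contradicts $g'\in\mathcal G$ and proves the claim.

From now on, fix a bounded $g$ satisfying (8), and write $o=o_g$ and $O=O_g$. Consider a run of $\pi_g$ inside one block that acts only at nodes with $O\le1/2$. Each greedy interval for family 1 starts at a node that is not busy, so it is followed by another with conditional probability less than $0.95$. Every such run therefore satisfies
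$$\mathbb En_1^{k_1}\le20.\tag{9}$$

**Step 3: Restricting where the default may be changed.** Fix a block. Put $\Delta=100s=1/(2\Lambda)$ and
$$E_i=\{x:O(x)>i\Delta\},\qquad i=0,\dots,\Lambda.$$
Let $\alpha_i(x)$ be the probability that $\pi_g$, started at $x$, visits $E_i$ within the block, counting $x$ itself.

For $i<\Lambda$, the *$i$-restricted block* allows all original actions on $E_i$ and only the action of $\pi_g$ elsewhere. Let $w_i$ be its capped $(q,k_1)$-certificate for the rewards $\rho_g$, with potential $W_i$. We show that
$$W_i(x)\ge\Delta/2\quad\text{for }x\in E_{i+1},\tag{10}$$
$$W_i(x)\ge(\Delta/2)\,\alpha_{i+1}(x)-2s\quad\text{for all }x,\tag{11}$$
$$\hat w_i(x,J)\ge\hat o(x,J)-i\Delta-3s\quad\text{for all }x,J.\tag{12}$$
All three hold at the terminal nodes of the block. Assume that they hold at all levels after that of $x$.

If $x\in E_i$, all actions are available. Then (12) at the next level gives $w_i(x,J)\ge o(x,J)-i\Delta-3s$ for every $J$. This proves (12) at $x$. It also proves (10), because $\Delta-3s\ge\Delta/2$.

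For any $x$, run $\pi_g$ until it reaches $E_{i+1}$, a node with $W_i=2$, or the end of the block. The run acts only where $O\le(i+1)\Delta\le1/2$. Lemma 2, (7) and (9) give $W_i(x)\ge\mathbb EW_i(Y)-2s$, and (11) follows from (10).

Finally, if $x\notin E_i$, then $\hat o(x,J)\le i\Delta$, while (11) gives $\hat w_i(x,J)\ge W_i(x)-\sum_cq_c\ge-3s$. So (12) holds in this case too.

**Step 4: Choosing the restrictions.** Apply $(\mathrm H_{G-1})$ to each $i$-restricted block with its certificate $w_i$. Put
$$K_1=(2k_1\lceil\log_2N\rceil)^{C_{G-1}},\qquad D_1=b\,h^{(G-1)\varepsilon'}K_1,\qquad p'=q/D_1.$$
We obtain a deterministic Markov policy on the block that agrees with $\pi_g$ outside $E_i$, and whose runs satisfy
$$\mathbb E[R^g+W_i(Y)-\Gamma_{p',K_1}]\ge W_i(x)-s.\tag{13}$$

Choosing one index $i$ per block defines a policy $\pi$ on the whole process. We choose the indices by a randomized form of region growing [14]. They are independent, and each equals $i\in\{0,\dots,\Lambda-1\}$ with probability $2^i/(2^\Lambda-1)$. Shifting the index by one shows that $\mathbb E\alpha_i(y)\le2\,\mathbb E\alpha_{i+1}(y)+1/N$ for every fixed node $y$.

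For $y$ in the first level of a block with index $i$, put $\varphi(y)=\alpha_i(y)/8-\alpha_{i+1}(y)$. For $u,u'\in[0,1]$ we have $e^{u/8-u'}\le1+u/4-u'/2$. Hence $\mathbb Ee^{\varphi(y)}\le1+1/N$.

Let $\Pi(y,y')$ be the probability that $\pi$, started at $y$, ends the block at $y'$. Define $\Psi=0$ on the last level of the process and, on the first level of each block,
$$\Psi(y)=\max\Big\{0,\ \varphi(y)+\sum_{y'}\Pi(y,y')\Psi(y')\Big\}.$$
Both $\varphi(y)$ and $\Pi(y,\cdot)$ depend only on the index of the current block, while $\Psi(y')$ depends only on later indices. Jensen's inequality therefore gives
$$\mathbb Ee^{\Psi(y)}\le1+(1+1/N)\max_{y'}\mathbb Ee^{\Psi(y')}.$$
There are fewer than $N$ blocks, so $\mathbb Ee^{\Psi(y)}\le eN$. Summing over $y$, we can fix the indices so that
$$\Psi\le\ln(eN^2)\le2\Lambda.\tag{14}$$

**Step 5: Accounting.** Take any run of $\pi$, and let the trajectory continue under $\pi$ after the run stops. The *entry* of a block is the first visit to its set $E_i$, if there is one. Let $\mathcal E$ be the set of entries that occur strictly before the stopping time. From each of these, an *active* stretch lasts until the block ends or the run stops. The rest of the run consists of at most $|\mathcal E|+1$ *passive* stretches, which follow $\pi_g$. All stretches begin and end at stopping times, so our bounds apply to them conditionally on the past.

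Apply (6) to each passive stretch. To account for family 1, cut the passive stretches at block boundaries. This gives at most $b$ pieces, and by (9) their total expected cost is at most $20bp_1'\le s$.

Apply (13) to each active stretch. The term $W_i(Y)$ vanishes unless the run stops inside that stretch, which happens at most once and costs at most $2$. Adding these bounds and using subadditivity,
$$\mathbb E[R^g-\Gamma_{p',K_1}]\ge\mathbb E\sum_{z\in\mathcal E}\big(W_i(z)-2s\big)-2s-2.\tag{15}$$
Here $i$ is the index of the block containing $z$. By (11), each summand is at least $-32s\,\psi(z)$, where $\psi(z)=1/8-\alpha_{i+1}(z)\in[-1,1]$.

Since $E_{i+1}\subseteq E_i$, the strong Markov property shows that the entry of a block begun at $y$ contributes $\varphi(y)$ in expectation to the sum of the $\psi(z)$. Consider the blocks whose first level is visited strictly before the stopping time. By the definition of $\Psi$, optional stopping and (14), their entries contribute at most $2\Lambda$ in expectation. This set of entries differs from $\mathcal E$ only in the first and last blocks of the run. Hence $\mathbb E\sum_{z\in\mathcal E}\psi(z)\le2\Lambda+2$, and the right side of (15) is at least $-3$.

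By (5), it follows that
$$\mathbb E[R+f(Y)-\Gamma_{p',K_1}]\ge f(x)-2\Lambda-3\ge f(x)-p_1.$$
Finally, $p'=p/D'$ with $D'=b\,h^{G\varepsilon'}\cdot20k_1K_0K_1/\eta$. Each of $k_1$, $K_0$, $K_1$ and $20/\eta$ is at most a power of $\Lambda$ whose exponent depends only on $d$, $\varepsilon'$ and $G$. This proves $(\mathrm H_G)$ and the lemma. ∎

We now return to Theorem 1. Put $\delta_U=\max\{F_\sigma(U),\delta\}$ and
$$d=\lceil2/\varepsilon\rceil,\qquad n=\lceil1/\delta\rceil,\qquad h=nT,\qquad N=n(1+T|\mathcal S|)^{d+1}.$$
Let $K$ and $D$ be the parameters of Lemma 3 for $k=1$ and exponent $\varepsilon/2$, and set
$$\kappa_0=2+DK(2dQ+1).$$
We have $h\le2T/\delta$, $Q\le2(T/\delta)^{\varepsilon/2}$ and $\log N=O(d\log(4T|\mathcal S|/\delta))$. Hence $\kappa_0\le\kappa$ for a suitable $C_\varepsilon$, and it suffices to prove (2) with $\kappa_0$.

Consider all pairs formed by the marginals of a Markov mixture $\nu$ and a vector that dominates $(F_\nu(U))_U$. They form a closed convex set. Suppose that it does not contain the marginals of $\sigma$ paired with $(\kappa_0\delta_U)_U$. Strict separation then gives a reward $r$, with value $V$, and weights $\lambda_U\ge0$ such that every deterministic Markov policy $\pi$ satisfies
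$$V(\pi)-\sum_U\lambda_UF_\pi(U)<V(\sigma)-\kappa_0\sum_U\lambda_U\delta_U.\tag{16}$$
Some deterministic Markov policy maximizes $V$, so $\lambda\ne0$. Rescale so that $\sum_U\lambda_U\delta_U=1$. The hypotheses of Lemma 1 then hold, and we apply it with the prices $p_c=DK\theta_{c-1}$.

Form a labeled process from $n$ consecutive episodes, each started independently from $\mu$. Its nodes are the triples (episode, time, state) and one terminal node. An action consists of an action of the MDP and one label $\ell_c\in\mathcal L_c$ for each $c$. Its reward is $r_t(S_t,A_t)-\lambda(Z_t\setminus\bigcup_c\ell_c)$. Different episodes use distinct copies of the nonempty labels and share the empty label. This process has depth $h$ and size at most $N$.

Let $v=\mathcal Tv$, with terminal value zero, be its optimal $(p,1)$-certificate. Its potential $f$ is the best expected reward net of the prices paid for label changes. Use the policy of Lemma 1 in every episode. Resetting the labels to $\emptyset$ between episodes at most doubles the number of changes. Since $p_c/\theta_c=DKQ$, (3) gives
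$$\mathbb Ef(X_0)\ge n\big(V(\sigma)-2-2dDKQ\big).$$

Lemma 3 now supplies a deterministic Markov policy of the labeled process. In the successive episodes it induces deterministic Markov policies $\pi^1,\dots,\pi^n$ of the MDP. Every unsafe set entered in an episode is either charged in a reward or contained in a label used in that episode. A complete run uses at most $Kn_c^K$ distinct labels of family $c$, each of weight at most $\theta_{c-1}$. The total weight of the labels used is thus at most $\Gamma_{p/D,K}$. Since $\|p\|_\infty=DK/\delta\le nDK$, (4) gives
$$\sum_{j=1}^n\Big(V(\pi^j)-\sum_U\lambda_UF_{\pi^j}(U)\Big)\ge\mathbb E[R-\Gamma_{p/D,K}]\ge n\big(V(\sigma)-\kappa_0\big).$$
Some $\pi^j$ therefore violates (16). This contradiction proves Theorem 1. ∎

Applying the theorem to a solution of (1), with $\delta=\min_i\delta_i>0$, gives a Markov mixture with value exactly $P^\star$ and violation probabilities at most $\kappa\delta_i$, whatever $m$ is. Any additional cumulative constraints are preserved exactly. Averaging over the mixture also shows that, for all multipliers $\lambda_i\ge0$,
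$$\max_{\pi\text{ Markov}}\Big\{V(\pi)-\sum_i\lambda_i\big(F_\pi(U_i)-\kappa\delta_i\big)\Big\}\ge P^\star.$$
With time included in the state, the left side is the optimum of a penalized objective of the kind that the gradient of [3] is designed to maximize.

## IV. Examples

Each of the following examples shows that one feature of Theorem 1 is needed. We take $T\ge2$.

**The mixture.** Take one state and actions $\{0,1\}$, and let action $1$ be unsafe. Let $\sigma$ play $1$ throughout with probability $\delta=1/T$, and $0$ throughout otherwise. The only randomized Markov policy with these marginals plays $1$ independently with probability $\delta$ at each step. Its violation probability is $1-(1-\delta)^T\ge T\delta/2$. So the construction of [2] can lose a factor of order $T$.

**The floor.** Take uncontrolled states $\{0,1\}$, where state $1$ is absorbing and $\mathbb P(S_t=1)=2^t\gamma$ with $\gamma=2^{1-T}$. Let $U$ consist of playing action $1$ in state $1$. Let $\sigma$ play $1$ throughout if $S_0=1$, and $0$ throughout otherwise. Then $F_\sigma(U)=\gamma$, and the expected number of unsafe steps is $T\gamma$.

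Suppose that a deterministic Markov policy plays $1$ in state $1$ for the last time at $t$. Its violation probability is $2^t\gamma$, and its expected number of unsafe steps is at most twice that. Every Markov mixture with the marginals of $\sigma$ therefore has $F_\nu(U)\ge T\gamma/2$. Without a floor, a factor $T/2$ is lost with only two states.

**The number of states.** Let $q\in[T^2,2T^2]$ be prime. States and actions are polynomials of degree less than $T$ over $\mathbb F_q$. The state $S_0$ is uniform, and step $t$ sets coefficient $t$ of the state to zero. The polynomial *played* at time $t$ takes its coefficients $0,\dots,t-1$ from $A_t$ and the others from $S_t$. For each point of $\mathbb F_q^2$, one unsafe set consists of the triples whose played polynomial passes through that point. The policy $A_t=S_0$ always plays $S_0$, so it enters each of these sets with probability $\delta=1/q$.

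Under a deterministic Markov policy, the polynomial played at a time $t'>t$ is independent of coefficient $t$ of $S_0$. It therefore equals the polynomial played at $t$ with probability at most $1/q$, and the two graphs share at most $T$ points in expectation. The expected size of the union of all $T$ graphs is at least
$$Tq-\binom T2T\ge Tq/2.$$
Hence every Markov mixture enters some unsafe set with probability at least $T\delta/2$. Here $T/\delta\le2T^3$ and $\log|\mathcal S|=O(T\log T)$, so $C_\varepsilon\ge1-3\varepsilon$.

## V. Conclusions

We have shown that the memory of any policy can be replaced by a single random draw before the episode. All marginals are preserved, and all violation probabilities above a chosen floor grow by a subpolynomial factor, however many constraints are imposed. This gives a worst-case justification for searching over Markov policies, and mixing them, in probabilistic constrained reinforcement learning.

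The result is an existence theorem and does not give an efficient algorithm. The exponent $C_\varepsilon$ produced by the proof grows quickly as $\varepsilon$ decreases, so the improvement over the union bound is asymptotic. Whether $\kappa$ can be taken polylogarithmic in $T|\mathcal S|/\delta$ remains open.
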